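\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Nm}{\mathrm N}
\newcommand{\OK}{\mathcal O_K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fp}{\mathfrak p}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Reg}{Reg}

\title[Nearly normal integer matrices]{Nearly normal integer matrices with a prescribed characteristic polynomial}
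\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a converse to the usual bounds on the coefficients of
characteristic and minimal polynomials. Every monic integer polynomial of
degree $n$ is the characteristic polynomial of an $n\times n$ integer matrix
having a basis of eigenvectors with condition number at most $n^c$, where
$c$ is an absolute constant. Hence every integer matrix of order $n$ and
spectral radius $\beta$ is similar over $\Q$ to an integer matrix of
spectral norm at most $n^c\beta+1$. A power of $n$ is unavoidable in both
statements. We also deduce that, for fixed $n$ and large $B$, the number of
characteristic polynomials of integer matrices with entries bounded by $B$
has order $B^{n(n+1)/2}$. The proof is an existence proof. It uses Siegel's
theorem and gives no numerical value for $c$.
\end{abstract}
\maketitle

\section{Introduction}

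The Frobenius normal form singles out one integer matrix in the similarity
class of an integer matrix $A$, but seldom a small one, since its entries
are the coefficients of the invariant factors. Write
$X^n+f_1X^{n-1}+\dots+f_n$ for the characteristic polynomial of $A$ and
$X^d+m_1X^{d-1}+\dots+m_d$ for its minimal polynomial. If $B$ bounds the
entries of $A$ and $\beta$ bounds its eigenvalues, then
\begin{equation}\label{eq:direct}
|f_k|\le\binom nk\bigl(\sqrt k\,B\bigr)^k\le(nB)^k,
\qquad
|m_k|\le\binom dk\beta^k\le(d\beta)^k .
\end{equation}
From these inequalities Dumas \cite{Dumas} derives the estimates that fix
the number of primes in a Chinese remaindering. We study the opposite
direction: does every polynomial obeying bounds of this shape come from a
small integer matrix? Over $\R$ one can take a normal matrix, whose norm is
the largest modulus of a root. Over $\Z$ the companion matrix may have
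entries of size $\beta^n$.

Small matrices are known for special polynomials. Chan and Corless \cite{CC}
build companion matrices with entries in $\{-1,0,1\}$ for a recursively
defined family, and observe numerically that their eigenvalues are well
conditioned. The constructions of \cite{ALPS,MS} realize polynomials whose
coefficients satisfy strong divisibility conditions. For fixed odd $n$ they
give about $B^{(n-1)^2/4}$ characteristic polynomials, whereas
\eqref{eq:direct} leaves room for about $B^{n(n+1)/2}$.

We show that integrality costs only a power of $n$. Given any monic integer
polynomial, with roots $\alpha_1,\dots,\alpha_n$, Theorem \ref{thm:main}
provides an integer matrix
\[
A=W^{-1}\diag(\alpha_1,\dots,\alpha_n)\,W
\quad\text{with}\quad
\cond(W)=\|W\|\,\|W^{-1}\|\le n^c .
\]
The constant $c$ is absolute, so the bound depends neither on the size of the
coefficients nor on the separation of the roots.

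The matrix represents a multiplication on an ideal of a number field, as in
the correspondence of Latimer and MacDuffee \cite{LM}. Two choices have to be
made. Section \ref{sec:ideals} finds \emph{an ideal} which, suitably
rescaled, has no short vector and no short dual vector. Section
\ref{sec:basis} finds \emph{a basis} of such a lattice with polynomial
condition number. Section \ref{sec:matrix} combines them and derives the
converse of \eqref{eq:direct}.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral
norm of a matrix, which bounds its entries. Constants implied by $O$ and
$\ll$ are absolute, with one convention explained in Section \ref{sec:basis}.

\section{Residue bound on the number of small ideals}\label{sec:ideals}

Let $K$ be a number field of degree $n\ge2$, let $D$ be the absolute value of
its discriminant and let $\kappa$ be the residue of $\zeta_K$ at $1$. By
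Minkowski's bound, $D\ge3$ and $\log D\gg n$. Ideals are nonzero, and they
are integral unless called fractional. For a set $\cM$ of ideals put
\[
S_\cM(x)=\#\{\fa\in\cM:\Nm\fa\le x\},
\qquad
H_\cM(x)=\sum_{\fa\in\cM,\ \Nm\fa\le x}\frac1{\Nm\fa}.
\]
The index is omitted when $\cM$ contains all the ideals. We need to compare
$S(x)$ with $\kappa x$ for $x$ somewhat below $\sqrt D$, losing no factor
that depends on $D$.

\subsection{Chebyshev's bound and the residue}

The first two lemmas follow classical arguments, see \cite[Chapter 0]{HT} and
\cite{Goldfeld,Stark}. We prove them because the dependence on $n$ matters.

\begin{lemma}\label{lem:cheb}
For $x>1$ and $t\ge1$,
\begin{enumerate}
\item[(i)] $S(x)\log x\le(2n+1)\,xH(x)$;
\item[(ii)] $\zeta_K(1+2n/\log x)\le2H(x)$;
\item[(iii)] $H(x^t)\le2e(2nt)^nH(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Dirichlet coefficients of $-\zeta_K'/\zeta_K$ are at most $n$ times those
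of $-\zeta'/\zeta$. So Chebyshev's bound gives
$\psi_K(y):=\sum_{\Nm\fp^j\le y}\log\Nm\fp\le2ny$, and
\[
\sum_{\Nm\fa\le x}\log\Nm\fa=\sum_{\Nm\fb\le x}\psi_K(x/\Nm\fb)\le2nxH(x).
\]
Adding $\sum_{\Nm\fa\le x}\log(x/\Nm\fa)\le xH(x)$ proves (i).

Let $Z(\eta)=\zeta_K(1+\eta)$ for $\eta>0$. The classical inequality
$-\frac{\zeta'}{\zeta}(1+\eta)\le1/\eta$ gives $-Z'/Z\le n/\eta$. In other
words, for the weights $\Nm\fa^{-1-\eta}$ the mean of $\log\Nm\fa$ is at most
$n/\eta$. For $\eta=2n/\log x$, Markov's inequality shows that the ideals of
norm at most $x$ carry at least half of the weight. This proves (ii).

The same inequality shows that $\eta^nZ(\eta)$ is nondecreasing. Therefore
\[
H(x^t)\le eZ\Bigl(\frac1{t\log x}\Bigr)\le e(2nt)^nZ\Bigl(\frac{2n}{\log x}\Bigr),
\]
and (iii) follows from (ii).
\end{proof}

\begin{lemma}\label{lem:residue}
Let $0<\delta\le1/(8\log D)$.
\begin{enumerate}
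\item[(i)] If $\zeta_K(1-\delta)\le0$, then $\delta H(D)\le n^{O(1)}\kappa$.
\item[(ii)] If $\zeta_K(1-\delta)=0$ and $n=2$, then $\kappa\ll\delta H(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\delta<1/8$, so $1/2\le\delta\,\Gamma(\delta)\le1$. For $Y\ge1$,
Mellin inversion gives
\[
\Sigma:=\sum_\fa\Nm\fa^{\delta-1}e^{-\Nm\fa/Y}
=\frac1{2\pi i}\int_{\Re s=1}\zeta_K(1-\delta+s)\Gamma(s)Y^s\,ds .
\]
Move the line to $\Re s=-1/2$, across the poles $s=\delta$ and $s=0$. For
$3/8\le\sigma\le1/2$, Rademacher's convexity bound \cite[Theorem 4]{Rademacher}
implies $|\zeta_K(\sigma+it)|\le e^{O(n)}D(1+|t|)^n$. Since
$|\Gamma(-\frac12+it)|\ll e^{-|t|}$, the new integral is at most
$n^{c_1n}DY^{-1/2}$ in absolute value, for an absolute constant $c_1>0$.
Choose $Y=(10\,n^{c_1n}D)^2$. Then
\begin{equation}\label{eq:mellin}
\bigl|\Sigma-\kappa\,\Gamma(\delta)Y^\delta-\zeta_K(1-\delta)\bigr|\le\tfrac1{10}.
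\end{equation}
Moreover $\log Y\ll\log n\,\log D$, whence $Y^\delta\le n^{O(1)}$.

As $Y\ge D$, we have $\Sigma\ge H(D)/e$. In case (i), \eqref{eq:mellin} and
$H(D)\ge1$ thus give $\kappa\,\Gamma(\delta)Y^\delta\ge H(D)/4$, which is the
claim.

In case (ii) put $\eta=1/\log Y$. As $\delta+\eta\le1$, we have
$v^{\delta+\eta}e^{-v}\le1$ for all $v>0$. Using Lemma \ref{lem:cheb}(ii),
(iii) and $Y\le D^{O(1)}$, we get
\[
\Sigma\le Y^{\delta+\eta}\zeta_K(1+\eta)\ll H(Y^4)\ll H(D).
\]
The claim follows again from \eqref{eq:mellin}.
\end{proof}

\subsection{Sieving in the presence of an exceptional zero}

These lemmas suffice when $\zeta_K$ has no real zero very close to $1$.
Otherwise $\kappa$ is smaller, and Lemma \ref{lem:cheb}(i) must be improved
by the same factor. We do this first in a quadratic field.

\begin{lemma}\label{lem:sieve}
Let $F$ be a quadratic field with discriminant $\pm q$, $q>0$. Suppose that
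$\zeta_F(1-\delta)=0$, with $0<\delta\le1/(8\log q)$. Let $\cM$ be a monoid of
ideals of $F$ generated by positive powers of pairwise distinct prime ideals.
Then
\[
S_\cM(y)\ll\delta\,y\,H_\cM(q)\qquad\text{for all }y\ge q^{9/20}.
\]
\end{lemma}

\begin{proof}
In this proof $S$, $H$ and $\kappa$ refer to $F$. Let $\chi$ be the primitive
character modulo $q$ attached to $F$, so that $\kappa=L(1,\chi)$ and
$S(u)=\sum_j\chi(j)\lfloor u/j\rfloor$. Burgess's theorem \cite{Burgess} gives
$\sum_{j\le T}\chi(j)\ll T^{1/2}q^{1/5}$ for all $T>0$.

Let $U>0$. By partial summation, the terms $j\le U$ of $S(u)$ contribute
$\kappa u+O(U+uq^{1/5}U^{-1/2})$. The others contribute
\[
\sum_{l<u/U}\ \sum_{U<j\le u/l}\chi(j)\ll uq^{1/5}U^{-1/2}.
\]
The choice $U=(uq^{1/5})^{2/3}$ yields
\begin{equation}\label{eq:quad}
S(u)=\kappa u+O\bigl(u^{2/3}q^{2/15}\bigr)\qquad\text{for all }u>0 .
\end{equation}

Let $\cP$ be the monoid generated by the prime ideals that belong to $\cM$,
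and $\cR$ the monoid generated by all the other prime ideals. Put
$z=q^{1/480}$. We use Selberg's weights \cite[\S6.5]{IK}, whose construction
requires only unique factorization. They are real numbers $\omega_\fd$,
supported on the squarefree $\fd\in\cR$ of norm at most $z$, with
$\omega_{(1)}=1$, $|\omega_\fd|\le1$ and
\[
\sum_{\fd,\fe}\frac{\omega_\fd\,\omega_\fe}{\Nm\lcm(\fd,\fe)}
=\Bigl(\sum_\fd\prod_{\fp\mid\fd}\frac1{\Nm\fp-1}\Bigr)^{-1}\le\frac1{H_\cR(z)},
\]
where the sums run over these same ideals. There are at most $z^2$ of them.
The function $\fa\mapsto(\sum_{\fd\mid\fa}\omega_\fd)^2$ is nonnegative and
equals $1$ on $\cP$. An ideal $\fb$ has $S(u/\Nm\fb)$ multiples of norm at
most $u$. Expanding the square and using \eqref{eq:quad}, we get
\[
S_\cP(u)\le\frac{\kappa u}{H_\cR(z)}+O\bigl(z^4u^{2/3}q^{2/15}\bigr).
\]
By Lemmas \ref{lem:residue}(ii) and \ref{lem:cheb}(iii),
\[
\kappa\ll\delta H(q)\ll\delta H(z)\le\delta H_\cP(z)H_\cR(z).
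\]
Hence $S_\cP(u)\ll\delta uH_\cM(q)+u^{2/3}q^{17/120}$ for all $u>0$.

Every ideal of $\cM$ is the product of an ideal of $\cP$ and of a squarefull
ideal $\fe$. The Euler product shows that $\sum\Nm\fe^{-2/3}\ll1$, the sum
being over the squarefull ideals. Summing the last bound over $u=y/\Nm\fe$
gives
\[
S_\cM(y)\ll\delta yH_\cM(q)+y^{2/3}q^{17/120}.
\]
For $y\ge q^{9/20}$ the second term is at most $yq^{-1/120}$. Siegel's theorem
\cite[\S5.9]{IK}, applied to the real zero $1-\delta$ of $L(s,\chi)$, states
that $q^{-1/120}\ll\delta$. Since $H_\cM(q)\ge1$, this ends the proof.
\end{proof}

\begin{proposition}\label{prop:count}
For every number field $K$ of degree $n\ge2$,
\[
S(x)\le n^{O(n)}\kappa x\qquad\text{whenever }D^{9/20}\le x\le D .
\]
\end{proposition}

\begin{proof}
Let $\delta_0=1/(4\,n!\log D)$. If $\zeta_K(1-\delta_0)\le0$, Lemmas
\ref{lem:cheb}(i) and \ref{lem:residue}(i) give
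\[
S(x)\ll\frac{nxH(D)}{\log D}\le\frac{n^{O(1)}\kappa x}{\delta_0\log D}\le n^{O(n)}\kappa x .
\]

Otherwise, since $\zeta_K(s)\to-\infty$ as $s\to1^-$, we have
$\zeta_K(1-\delta)=0$ for some $0<\delta<\delta_0$. Stark \cite[Lemma 8]{Stark}
proved that a real zero in this range is also a zero of $\zeta_F$ for some
quadratic subfield $F$ of $K$. Let $\pm q$ be the discriminant of $F$ and let
$m=n/2$. Then $q^m$ divides $D$, and in particular $\delta\le1/(8\log q)$.

Label the primes of $K$ above each prime of $F$ by distinct elements of
$\{1,\dots,m\}$. Let $\cM_i$ be the monoid generated by the primes with label
$i$. The relative norm maps $\cM_i$ bijectively onto a monoid of the kind
considered in Lemma \ref{lem:sieve}, and it preserves absolute norms. So the
conclusion of that lemma holds for $\cM_i$.

An ideal of norm at most $x$ factors uniquely as $\fa_1\cdots\fa_m$ with
$\fa_i\in\cM_i$. Let $\fa_i$ be a factor of largest norm and $\fc$ the product
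of the others. Then $\Nm\fc\le x^{1-1/m}$, so
$x/\Nm\fc\ge x^{1/m}\ge q^{9/20}$. Letting $\fc$ run over the ideals of norm
at most $x^{1-1/m}$ without prime factor of label $i$, we obtain
\[
S(x)\le\sum_{i=1}^m\sum_\fc S_{\cM_i}\Bigl(\frac x{\Nm\fc}\Bigr)
\ll\delta x\sum_{i=1}^m\sum_\fc\frac{H_{\cM_i}(q)}{\Nm\fc}
\le m\,\delta x\,H\bigl(qx^{1-1/m}\bigr).
\]
Finally $qx^{1-1/m}\le D$, and $\delta H(D)\le n^{O(1)}\kappa$ by Lemma
\ref{lem:residue}(i).
\end{proof}

\subsection{Finding an ideal without short vectors}

For a lattice $L$, let $\lambda(L)$ be the length of its shortest nonzero
vector and $L^*$ its dual in the real span of $L$.

Let $K$ have $r_1$ real and $r_2$ complex places $\nu$, with local degrees
$n_\nu\in\{1,2\}$, and let $r=r_1+r_2-1$. Embed $K$ in the algebra
$\R^{r_1}\times\C^{r_2}$, with the norm $\|v\|^2=\sum n_\nu|v_\nu|^2$. Consider
the pairs $(u,\fa)$, where $u=(u_\nu)$ has positive real coordinates, $\fa$ is
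a fractional ideal and $\Nm\fa\prod u_\nu^{n_\nu}=1$. Each pair defines a
lattice
\[
L(u,\fa)=D^{-1/(2n)}\,u\,\fa,
\]
which has covolume $1$ and is stable under multiplication by the ring of
integers $\OK$.

The pairs form a group. Its quotient by the pairs
$((|\gamma_\nu|^{-1})_\nu,\gamma\OK)$, $\gamma\in K^\times$, is the Arakelov
class group \cite{Schoof}, and the isometry class of $L(u,\fa)$ depends only on
the image in this quotient. The group is compact and consists of $h$ tori,
one for each ideal class. Lebesgue measure in the first $r$ of the
coordinates $n_\nu\log u_\nu$ is a Haar measure. It gives each torus the volume
$\Reg$, the regulator of $K$.

\begin{theorem}\label{thm:ideal}
There is an absolute constant $c_2>0$ such that, for every number field of
degree $n\ge2$ and every $0<\rho\le1$, a uniformly random element of the
Arakelov class group satisfies
\[
\Pr\bigl[\lambda(L(u,\fa))\le\rho\bigr]\le(n^{c_2}\rho)^{n/10}.
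\]
Moreover, some $L=L(u,\fa)$ has $\lambda(L)\ge n^{-O(1)}$ and
$\lambda(L^*)\ge n^{-O(1)}$.
\end{theorem}

For totally real fields the second assertion is known, with both minima at
least $1$, by the work of Shapira and Weiss \cite{SW} following McMullen
\cite{McMullen}. Their topological argument uses $n-1$ independent scalings,
and a field with complex places has fewer. In fixed degree the first
assertion expresses non-escape of mass. This is part of the equidistribution
theorems known for quadratic fields \cite{Duke}, for cubic fields \cite{ELMV},
and for totally real fields that have prime degree or are primitive sextic
\cite{OAI1,OAI2}. Cyclotomic fields are studied in \cite{GV}. Theorem
\ref{thm:ideal} says less than equidistribution, but it covers all fields and
is uniform in the degree. Rescaled ideals and their duals are also used in
\cite{BV}, to find small defining polynomials.

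\begin{proof}
We use Hecke's unfolding to compute the mean number $E$ of nonzero vectors
$v\in L(u,\fa)$ with $|v_\nu|\le\rho$ for all $\nu$. The probability in the
statement is at most $E$.

Put $x=\rho^n\sqrt D$. Fix $\fa$ and a nonzero $\gamma\in\fa$, and let
$\fb=\gamma\fa^{-1}$. The numbers
$n_\nu\log\bigl(\rho D^{1/(2n)}/(u_\nu|\gamma_\nu|)\bigr)$ have sum
$\log(x/\Nm\fb)$, and the vector defined by $\gamma$ is counted when they are
all nonnegative. This requires $\Nm\fb\le x$, and the corresponding $u$ then
form a simplex of volume $\log^r(x/\Nm\fb)/r!$. When $\fa$ runs over
representatives of the ideal classes and $\gamma$ is taken modulo units, $\fb$
runs once over all the ideals. So, if $K$ contains $w$ roots of unity,
\[
E=\frac w{h\Reg}\sum_{\Nm\fb\le x}\frac{\log^r(x/\Nm\fb)}{r!}.
\]
By the class number formula, the factor in front is
$2^{r_1}(2\pi)^{r_2}/(\kappa\sqrt D)\le3^n/(\kappa\sqrt D)$. Also
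$(\log y)^r/r!\le10^ry^{1/10}$ for $y\ge1$. Therefore
\[
E\le\frac{30^n\rho^{n/10}}{\kappa D^{9/20}}\sum_{\Nm\fb\le\sqrt D}\Nm\fb^{-1/10}.
\]
The ideals of norm at most $D^{9/20}$ contribute at most $S(D^{9/20})$ to this
sum. The others contribute at most $\sum_j(x_j/2)^{-1/10}S(x_j)$, where
$x_j=2^{-j}\sqrt D$, and $j\ge0$ is restricted by $x_j>D^{9/20}$. By Proposition
\ref{prop:count}, both contributions are at most $n^{O(n)}\kappa D^{9/20}$.
This proves the first assertion.

Let $\mathfrak D$ be the different of $K$. The dual of $L(u,\fa)$ is the complex
conjugate of $L(D^{1/n}u^{-1},\mathfrak D^{-1}\fa^{-1})$. Thus duality acts on
the Arakelov class group as an inversion followed by a translation, and it
preserves the Haar measure. For $\rho=3^{-5}n^{-c_2}$, each of the events
$\lambda(L)\le\rho$ and $\lambda(L^*)\le\rho$ has probability at most $1/3$. Some
lattice avoids both.
\end{proof}

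\section{Polynomial bound on the condition number of a basis}\label{sec:basis}

A basis of a lattice $L$ of rank $n$ is viewed as a linear map from $\R^n$ to
the span of $L$ that sends $\Z^n$ onto $L$.

\begin{proposition}\label{prop:basis}
Let $P\ge n\ge2$. A lattice $L$ of rank $n$ with $\lambda(L)\ge1/P$ and
$\lambda(L^*)\ge1/P$ has a basis of condition number $P^{O(1)}$.
\end{proposition}

Seysen's reduction \cite{Seysen} gives this with an additional factor
$n^{O(\log n)}$, which comes from a recursion of depth $\log n$. We stop the
recursion after a bounded number of steps. As in the theory of projective
modules, we split off a large free summand and let it absorb the remainder.

The proof occupies the rest of the section, in which all ranks are at most
$n$. Call a lattice \emph{round} if $\lambda(L)$ and $\lambda(L^*)$ are at least
$P^{-O(1)}$. Write $L\approx L'$ if there is an isomorphism $L\to L'$ whose
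linear extension and its inverse have norm at most $P^{O(1)}$. Direct sums are
orthogonal. In each lemma the exponents in the conclusion depend only on the
exponents in the hypotheses. The lemmas will be applied a bounded number of
times, so the final exponent is absolute.

We use two standard facts about a lattice $L$ of rank $m$. Its covering radius
is at most $m/(2\lambda(L^*))$ \cite[Theorem 2.2]{Banaszczyk}, and its covolume is
at least $(\lambda(L)/\sqrt m)^m$ by Minkowski's theorem.

\subsection{Splitting off a standard lattice}

\begin{lemma}\label{lem:split}
Let $L$ be round. Let $V$ be a matrix with $a$ columns in $L$ whose $a$
singular values lie between $P^{-O(1)}$ and $P^{O(1)}$. Suppose that every
vector of $L\setminus V\Z^a$ is at distance at least $P^{-O(1)}$ from $V\R^a$.
Then the orthogonal projection $M$ of $L$ on $(V\R^a)^\perp$ is round, and
$L\approx\Z^a\oplus M$.
\end{lemma}

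\begin{proof}
By hypothesis the projection $L\to M$ has kernel $V\Z^a$, and
$\lambda(M)\ge P^{-O(1)}$. As $M^*\subset L^*$, the lattice $M$ is round.

Choose a homomorphism $M\to L$ that is a section of the projection. It has the
form $y\mapsto y+V\Phi y$ with $\Phi$ linear. It remains a section if a vector
of $M^*$ is added to a row of $\Phi$. Since $M^*$ has covering radius at most
$P^{O(1)}$, we may assume $\|\Phi\|\le P^{O(1)}$. The required isomorphism is
$(x,y)\mapsto V(x+\Phi y)+y$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $L$ be round of rank $m\ge16$ and let $a=\lfloor m/16\rfloor$. Then
$L\approx\Z^a\oplus M$ for some round lattice $M$.
\end{lemma}

\begin{proof}
After rescaling we may assume $\lambda(L)\ge1$. Let $\mu$ be an integer that
bounds the covering radius, with $m\le\mu\le P^{O(1)}$, and let $Q=(40\mu)^2$.
Draw the columns $v_1,\dots,v_a$ of $V$ independently and uniformly among the
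vectors of $L$ of length at most $Q^2$. We claim that, with positive
probability, every $t\in\R^a$ satisfies
\begin{equation}\label{eq:goal}
\dist(Vt,L)\le Q^{-4}\ \Longrightarrow\
\|t-z\|_\infty\le2Q^{-4}\ \text{ for some }z\in\Z^a .
\end{equation}

We first record two estimates, obtained by comparing volumes of Voronoi cells
and of balls. A column lies in a given ball of radius $\rho$ with probability at
most $\bigl((\rho+\mu)/(Q^2-\mu)\bigr)^m$. For $k\le Q$, it lies in a given coset
of $kL$ with probability at most
\[
k^{-m}\Bigl(\frac{Q^2+k\mu}{Q^2-\mu}\Bigr)^m\le2k^{-m}.
\]

Rounding the coordinates of $t$ to multiples of $Q^{-7}$ moves $Vt$ by at most
$aQ^{-5}\le Q^{-4}$. Modulo $\Z^a$ there are $Q^{7a}$ such grid points. It is
enough to ensure that every grid point $t$ with $\dist(Vt,L)\le2Q^{-4}$ has all
its coordinates within $Q^{-4}$ of an integer.

For each grid point, Dirichlet's theorem provides coprime integers $b_j,k_j$
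with $1\le k_j\le Q$, such that $\theta_j=k_jt_j-b_j$ satisfies
$|\theta_j|\le1/Q$.

\emph{First case: $|\theta_j|>Q^{-4}$ for some $j$.} Write $\theta=\theta_j$ and
fix all the columns but $v_j$. Suppose that some value $v'$ of $v_j$ gives
$\dist(Vt,L)\le2Q^{-4}$, and let $v$ be any value with the same property. Then
$\dist(t_j(v-v'),L)\le4Q^{-4}$. Multiplying by $k_j$ gives
$\dist(\theta(v-v'),L)\le4Q^{-3}$. So $v$ lies in a ball of radius
$4Q^{-3}/|\theta|$ centred at $v'+\ell/\theta$, where $\ell\in L$ and
$\|\ell\|\le2Q^2|\theta|+1$. Since $\lambda(L)\ge1$, there are at most
$(4Q^2|\theta|+3)^m$ such $\ell$. Now
\[
\bigl(4Q^2|\theta|+3\bigr)\Bigl(\frac{4Q^{-3}}{|\theta|}+\mu\Bigr)
\le\frac{16}Q+4Q\mu+12Q+3\mu\le20Q\mu .
\]
The probability that $\dist(Vt,L)\le2Q^{-4}$ is therefore at most
$(40\mu/Q)^m=Q^{-m/2}$. The sum over all the grid points of this case is at most
$Q^{7a-m/2}\le1/Q$.

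\emph{Second case: $|\theta_j|\le Q^{-4}$ for all $j$.} Let $k=\max_jk_j$. If
$k=1$, then $t$ is close to $\Z^a$ as required. Assume $k\ge2$ and put
$t^0=(b_j/k_j)_j$. The event $\dist(Vt,L)\le2Q^{-4}$ implies
\begin{equation}\label{eq:rational}
\dist(Vt^0,L)<1/(2Q),
\end{equation}
because $2Q^{-4}+aQ^{-2}<1/(2Q)$. Choose $j$ with $k_j=k$ and fix the other
columns. If two values $v,v'$ of $v_j$ satisfy \eqref{eq:rational}, then the
vector $b_j(v-v')/k$ of $k^{-1}L$ is at distance less than $1/k$ from $L$. Hence
it belongs to $L$, and $v-v'\in kL$. So \eqref{eq:rational} has probability at
most $2k^{-m}$. Modulo $\Z^a$, at most $k^{2a}$ vectors $t^0$ have largest
denominator $k$. The total probability for this case is at most
$2\sum_{k\ge2}k^{2a-m}\le2\sum_{k\ge2}k^{-14}<1/2$.

The two probabilities add up to less than $1$, which proves the claim. Fix $V$
satisfying \eqref{eq:goal}. Clearly $\|V\|\le aQ^2$. If $\|t\|_\infty=1/2$, then
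\eqref{eq:goal} gives $\|Vt\|>Q^{-4}$, so the singular values of $V$ are at least
$Q^{-4}/\sqrt a$. If $\ell\in L$ and $\|\ell-Vt\|\le Q^{-4}$, then the vector $z$
of \eqref{eq:goal} satisfies $\|\ell-Vz\|\le Q^{-4}+2aQ^{-2}<1$, so $\ell=Vz$.
Lemma \ref{lem:split} now applies.
\end{proof}

\subsection{Absorbing the remainder}

The next lemma cuts the invariant factors of a finite group into digits. This
is the device known as partial linearization, see \cite[\S4]{BLS}.

\begin{lemma}\label{lem:absorb}
If $L$ is round of rank $m\le n/3$, then $\Z^{2m}\oplus L\approx\Z^{3m}$.
\end{lemma}

\begin{proof}
Identify the span of $L$ with $\R^m$, and let $\mu$ bound the covering radius,
with $1\le\mu\le P^{O(1)}$. Round each column of $2m\mu I_m$ to a nearest point
of $L$. The resulting matrix $V$ has its singular values in $[m\mu,3m\mu]$. By
the lower bound on the covolume, the group $G=L/V\Z^m$ has order at most $R^m$
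for an integer $R$ with $2\le R\le P^{O(1)}$. Write $G$ as a direct sum of $m$
cyclic groups, some of which may be trivial.

Consider one summand, with generator $g$ and order $d=\sum_{j=0}^kd_jR^j$, where
$0\le d_j<R$ and $d_k\ne0$. Map $\Z^{k+1}$ onto it by $e_j\mapsto R^jg$ for
$0\le j\le k$. The kernel has the basis
\[
Re_0-e_1,\ \dots,\ Re_{k-1}-e_k,\ \sum_{j=0}^kd_je_j .
\]
Indeed, the quotient by the first $k$ vectors is $\Z$, in which the last one
becomes $d$. The coordinates $y_1,\dots,y_k,y_*$ of a real vector $x$ in this
basis are given by
\[
y_*=\frac1d\sum_{j=0}^kx_jR^j,
\qquad
y_j=\frac{y_{j-1}+x_{j-1}-d_{j-1}y_*}{R},\qquad y_0=0 .
\]
Thus $|y_*|\le2\|x\|_\infty$ and, by induction, $|y_j|\le4\|x\|_\infty$.

The integers $k$ attached to the $m$ summands add up to at most
$\log_R|G|\le m$. Altogether we have $s\le2m$ generators of $G$. Their lattice
of relations has a block diagonal basis $T\in\Z^{s\times s}$ with $\|T\|\le sR$
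and $\|T^{-1}\|\le4\sqrt s$. Lift the generators to points of $L\cap V[0,1)^m$,
and let $U$ be the matrix of these lifts. The map
$\pi=(V\ \ U):\Z^{m+s}\to L$ is onto, and its kernel has the basis
\[
V'=\begin{pmatrix}-V^{-1}UT\\ T\end{pmatrix}.
\]
The singular values of $V'$ lie between $1/(4\sqrt s)$ and $P^{O(1)}$.

Over $\R$, the map $\pi$ has norm at most $P^{O(1)}$ and has a right inverse of
norm $\|V^{-1}\|\le1$. Let $M$ be the orthogonal projection of $\Z^{m+s}$ on
$(V'\R^s)^\perp$. Then $\pi$ induces $M\approx L$. An integer vector outside
$V'\Z^s$ has a nonzero image in $L$, so it is at distance at least
$\lambda(L)/\|\pi\|$ from $V'\R^s$. Lemma \ref{lem:split}, applied to $\Z^{m+s}$
and $V'$, gives $\Z^{m+s}\approx\Z^s\oplus L$. It remains to add $\Z^{2m-s}$ to
both sides.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basis}]
We show that $L\approx\Z^n$. Starting from $L$, apply Lemma \ref{lem:random} to
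the remaining summand as long as its rank $m$ satisfies $m\ge16$ and $m>n/3$.
Each step multiplies $m$ by at most $31/32$, so there are at most $35$ steps.
We reach $L\approx\Z^{n-m}\oplus M$, with $M$ round of rank $m$.

If $m\le n/3$, then $n-m\ge2m$ and Lemma \ref{lem:absorb} concludes. Otherwise
$m<16$. In this bounded rank, a Minkowski reduced basis of $M$ has vectors of
length at most a constant times the covering radius, and its determinant is at
least $P^{-O(1)}$ in absolute value. Cramer's rule then gives $M\approx\Z^m$.
\end{proof}

\section{Eigenvalue bound on the smallest matrix}\label{sec:matrix}

\subsection{Prescribing the characteristic polynomial}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $K$ be a number field of degree $n$, with complex embeddings
$\sigma_1,\dots,\sigma_n$. There is $W\in\mathrm{GL}_n(\C)$ with $\cond(W)\le n^c$
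such that $W^{-1}\diag(\sigma_1\gamma,\dots,\sigma_n\gamma)\,W$ has integer
entries for every $\gamma\in\OK$.
\item[(ii)] Let $f\in\Z[X]$ be monic of degree $n$, with roots
$\alpha_1,\dots,\alpha_n$ repeated according to multiplicity. There is
$W\in\mathrm{GL}_n(\C)$ with $\cond(W)\le n^c$ such that
$A=W^{-1}\diag(\alpha_1,\dots,\alpha_n)\,W$ has integer entries.
\end{enumerate}
\end{theorem}

When all the roots are real, the bound $n^{O(\log n)}$ can be deduced from
\cite{SW} and \cite{Seysen}. For polynomials of arbitrary degree and signature we
know of no published bound that depends on $n$ alone.

\begin{proof}
(i) The case $n=1$ is trivial. For $n\ge2$ take the lattice $L$ of Theorem
\ref{thm:ideal}. By Proposition \ref{prop:basis} with $P=n^{O(1)}$, it has a
basis $b_1,\dots,b_n$ of condition number at most $n^c$. Extend the $\sigma_i$
to $\R^{r_1}\times\C^{r_2}=K\otimes\R$ and let $W=(\sigma_i(b_j))_{i,j}$. Then
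$W^*W$ is the Gram matrix of the basis, so $\cond(W)\le n^c$. For
$\gamma\in\OK$ we have $\gamma L\subset L$, that is $\gamma b_j=\sum_kA_{kj}b_k$
for an integer matrix $A$. Applying the $\sigma_i$ gives
$\diag(\sigma_i\gamma)\,W=WA$.

(ii) Factor $f$ into monic irreducible polynomials, repeated according to
multiplicity, and apply (i) to a root of each. Scale each matrix obtained to
have norm $1$. Their inverses then have norm at most $n^c$, and their direct
sum, with its rows suitably permuted, is the required $W$.
\end{proof}

The matrix $A$ behaves like a normal matrix up to the factor $n^c$. Its singular
values agree with the ordered $|\alpha_i|$ up to this factor, and
$\|g(A)\|\le n^c\max_i|g(\alpha_i)|$ for every polynomial $g$. By the Bauer--Fike
theorem, every eigenvalue of a perturbed matrix $A+E$ is within $n^c\|E\|$ of a
root of $f$.

A small example shows why arithmetic enters the proof. The roots of $X^2-X+42$
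and of $X^2-X+41$ have modulus less than $6.5$. These are the characteristic
polynomials of
\[
\begin{bmatrix}0&-6\\7&1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}0&-41\\1&1\end{bmatrix},
\]
and the second matrix cannot be improved. Indeed, a matrix with entries bounded
by $40$ would have diagonal $(a,1-a)$ with $-39\le a\le40$. The product of its two
other entries would be $-(a^2-a+41)$, and in this range Euler's polynomial takes
prime values, all at least $41$. The same obstruction occurs for every imaginary
quadratic field of class number one. So the case $n=2$ of the theorem already
implies that there are finitely many such fields.

\subsection{Prescribing the minimal polynomial and the Frobenius form}

From now on $c$ is the constant of Theorem \ref{thm:main}.

\begin{corollary}\label{cor:frob}
Every matrix of $\Z^{n\times n}$ with spectral radius $\beta$ is similar over $\Q$
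to a matrix $A\in\Z^{n\times n}$ with $\beta\le\|A\|\le n^c\beta+1$.
\end{corollary}

\begin{proof}
Let $g^e$ be an elementary divisor, with $g$ monic and irreducible over $\Q$.
Then $g\in\Z[X]$. Let $A_g$ be the matrix given for $g$ by Theorem
\ref{thm:main}(ii), and $J$ the nilpotent Jordan block of order $e$. The integer
matrix $I_e\otimes A_g+J\otimes I$ has norm at most $n^c\beta+1$. Since $A_g$ is
diagonalizable, this matrix has one Jordan block of order $e$ for each root of
$g$. The direct sum $A$ over all the elementary divisors has the same Jordan form
as the given matrix, so the two are similar over $\Q$. The lower bound holds for
every matrix.
\end{proof}

We can now state the converse of \eqref{eq:direct}.

\begin{corollary}\label{cor:converse}
Let $b\ge1$ and $f=X^n+f_1X^{n-1}+\dots+f_n\in\Z[X]$, with $|f_k|\le b^k$ for all
$k$. Then $f$ is both the characteristic and the minimal polynomial of an integer
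matrix $A$ with $\|A\|\le3n^cb$.
\end{corollary}

\begin{proof}
For $|z|\ge2b$ we have $\sum_k|f_k||z|^{-k}<1$, so the roots of $f$ have modulus
less than $2b$. Apply Corollary \ref{cor:frob} to the companion matrix of $f$.
\end{proof}

\begin{corollary}\label{cor:count}
Let $B\ge6n^c$. Consider the characteristic polynomials of the matrices of
$\Z^{n\times n}$ with entries bounded by $B$ in absolute value. Their number, and
the number of irreducible ones among them, both lie between
\[
\Bigl(\frac B{12n^c}\Bigr)^{n(n+1)/2}
\qquad\text{and}\qquad
(3nB)^{n(n+1)/2}.
\]
\end{corollary}

For fixed $n$ this replaces the exponent $(n-1)^2/4$ of \cite[Theorems 1.1 and
1.2]{MS} by the exact one. The bounds of \cite{MS} also cover small $B$ and
nonnegative matrices, which ours does not.

\begin{proof}
By \eqref{eq:direct}, the coefficient $f_k$ takes at most $3(nB)^k$ values. For
the lower bound let $b=B/(3n^c)\ge2$. Choose all the $f_k$ even, with
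$|f_k|\le b^k$ and $f_n\equiv2\pmod4$. There are at least $b^k/4$ choices for
$f_k$. The resulting polynomials are irreducible by Eisenstein's criterion, and
Corollary \ref{cor:converse} applies to them.
\end{proof}

\subsection{A power of the dimension is necessary}

\begin{lemma}\label{lem:lower}
For every $n$ there is a monic $f\in\Z[X]$ of degree $n$, with roots of modulus
less than $4$, such that every integer matrix with characteristic polynomial $f$
has norm greater than $\sqrt n/4$. Hence Theorem \ref{thm:main}(ii) and Corollary
\ref{cor:frob} fail for $c<1/2$, even if a constant factor is allowed.
\end{lemma}

\begin{proof}
There are more than $2^{n^2/2}$ monic integer polynomials with $|f_k|\le2^k$, and
their roots have modulus less than $4$. A matrix of norm at most $\sqrt n/4$
satisfies $\sum A_{ij}^2\le n^2/16$. The number of such integer matrices is at most
\[
32^{n^2/16}\Bigl(\sum_{a\in\Z}32^{-a^2}\Bigr)^{n^2}
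\le\Bigl(2^{5/16}\cdot\frac{33}{31}\Bigr)^{n^2}<2^{n^2/2}.
\]
So one of the polynomials is missed. For the last assertion, note that the matrix
of Theorem \ref{thm:main}(ii) then has $\|A\|\le4\cond(W)$.
\end{proof}

\section{Conclusion}

Up to a fixed power of the dimension in the entry bound, the size of the
coefficients is the only obstruction to realizing a monic integer polynomial by a
small integer matrix. When only the characteristic polynomial is prescribed, the
matrix can also be chosen with well-conditioned eigenvectors.

The best exponent $c$ is at least $1/2$, and we have made no attempt to keep ours
small. The only ineffective step is the use of Siegel's theorem in Lemma
\ref{lem:sieve}. It is not needed for fields without a quadratic subfield, for
instance when $f$ is irreducible of odd degree. The proof does not provide a
polynomial-time algorithm, and finding such matrices efficiently is a natural next
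question.

\end{document}
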